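# The maximum principle in fractional image decomposition: critical orders and the Askey–Szegő problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels and Weber decompose a periodic image into a structure, penalized in $\dot H^p$, and a texture, penalized in $\dot H^{-r}$. We ask when the structure stays within the range of gray values of every input image. For $p,r>0$ we prove that this is possible with both weights of the model arbitrarily large if and only if $P_d(r)<p\le1$. The critical order $P_d$ is continuous, vanishes for $r\le1$, and then increases strictly to a limit given by the Askey–Szegő problem for Bessel integrals. The limit is $0.1542\ldots$ in dimension one, $0.3227\ldots$ in dimension two and $(d-1)/4$ in dimension $d\ge3$. For all admissible orders we find the asymptotically sharp relation between the weights, which is a power law except for some cases with $p=1$, where it is exponential. For $p\le r\le1$ we also give an explicit sufficient condition that is independent of the dimension.

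## 1 Introduction

Image decomposition separates an image $g$ into a structural component $u$ and a textural component $v$. The texture is commonly measured in a Sobolev norm of negative order, namely $-1$ in [13] and an arbitrary negative order in [11]. On the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, Bartels and Weber [3] minimize
$$I(u,v)=\frac12\|(-\Delta)^{p/2}u\|^2+\frac\alpha2\|u+v-g\|^2+\frac\beta2\|(-\Delta)^{-r/2}v\|^2,$$
where $v$ has mean zero, and learn the four parameters from data. In their notation $p=s_1$ and $r=-s_2$. Throughout, $p,r,\alpha,\beta>0$ and $q:=p+r$. By [3, Section 6.1], the structural component $u=\mathcal Sg$ satisfies
$$\hat u_k=m(k)\hat g_k,\qquad m(k)=\frac1{1+\alpha^{-1}|k|^{2p}+\beta^{-1}|k|^{2q}}.\tag{1}$$

The function $u$ is meant to be an image, so it should not be darker than black or brighter than white. We say that the *maximum principle* holds if
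$$\operatorname{ess\,inf}g\le\mathcal Sg\le\operatorname{ess\,sup}g\quad\text{for all real }g\in L^\infty(\mathbb T^d).$$
For which parameters is this the case? We are mainly interested in large weights, because $\mathcal Sg\to g$ in $L^2$ for all $g$ exactly when $\alpha,\beta\to\infty$.

Two cases are classical. For $q\le1$ the maximum principle follows from subordination [14]. For $p=r=1$ and $\beta\ge4\alpha^2$ it follows by factoring $\mathcal S^{-1}$ into two operators of second order. In general, however, $\mathcal S^{-1}$ has order $2q>2$ and no such factorization.

The loss of maximum principles for fractional Laplacians of higher order is studied in [1], and superpositions of orders at most two are treated in [8]. The idea that a large term of second order restores positivity appears for clamped problems in [5, 9]; in [9] the required size depends on the load. Closest to our analysis are Berg, Mateu and Porcu [4], who describe by a critical curve when $z^{-p}(1+z^r)^{-1}$ is completely monotone. This corresponds to dropping the constant term in (1) and requiring positivity in all dimensions at once, which forces $r\le2$. We know of no earlier classification for the multiplier (1).

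### 1.1 Contribution of this work

We obtain three main results.

* **Orders.** The maximum principle holds along some sequence $\alpha,\beta\to\infty$ if and only if $P_d(r)<p\le1$ (Theorem 3). We determine $\lim_{r\to\infty}P_d(r)$ exactly (Theorem 2). For planar images, every texture order $r$ is admissible if and only if $0.3227\ldots\le p\le1$. An order $p$ with this property exists if and only if $d\le5$.
* **Weights.** For admissible orders with $q>1$ and large weights, the transition occurs at $\beta\sim C\alpha^{q/p}$. The exception is $p=1$ with $\sin\pi q<0$, where it occurs at $\log\beta\sim\pi\sqrt{d\alpha}$ (Theorem 4).
* **An explicit rule.** For $p\le r\le1$ the condition $\beta\ge\alpha(4\alpha)^{r/p}$ is sufficient in every dimension, and also on graphs. The constant $4$ is optimal for $p=r=1$ (Theorem 5).

### 1.2 Overview

Section 2 provides the kernel estimates. The critical order is constructed in Section 3, and Section 4 classifies the orders and the weights. In Section 5 we prove the explicit rule and examine the learned parameters of [3].

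## 2 Fourier multipliers and their kernels

We write $\check f(x)=(2\pi)^{-d}\int f(\xi)e^{ix\cdot\xi}\,d\xi$, understood in the sense of distributions, and fix a unit vector $e$. Pointwise statements about kernels refer to $x\neq0$. Positive constants $c,C$ may change from line to line.

### 2.1 Symbols and positivity

The tools in this subsection are known. We call $f\in C^\infty(\mathbb R^d\setminus\{0\})$ a *symbol of order* $\gamma$ if $|\nabla^Nf(\xi)|\le C_N|\xi|^{\gamma-N}$ for all $N\ge0$.

Suppose that $f$ is a product of factors $(a_0+a_1|\xi|^{2p}+a_2|\xi|^{2q})^{\pm1}$ with $a_i\ge0$ not all zero. Then $|\nabla^Nf|\le C_N|\xi|^{-N}|f|$, uniformly in the $a_i$ and in bounded $p,q$. For such functions it therefore suffices to estimate $|f|$.

**Lemma 1 (Symbol estimate).** *Let $f_j$ be symbols of order $\gamma>-d$ with common constants. Then $\check f_j$ is continuous away from zero and $|\check f_j(x)|\le C|x|^{-d-\gamma}$. If $f_j\to f$ pointwise, then $\check f_j(x)\to\check f(x)$ for $x\ne0$. A function that is a symbol of both a positive and a negative order has its inverse transform in $L^1$.*

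*Proof.* We use the dyadic argument of [15, Chapter VI]. After integration by parts, the piece of $f_j$ localized at $|\xi|\approx2^l$ contributes at most $C_N2^{l(d+\gamma)}(1+2^l|x|)^{-N}$. Summation over $l\in\mathbb Z$ and dominated convergence give the first assertions. The $L^1$ norm of this contribution is $O(2^{l\gamma})$, which gives the last one. ∎

For $\sigma>-d/2$ and $x\ne0$ we have
$$(|\xi|^{2\sigma})^\vee(x)=\kappa_\sigma|x|^{-d-2\sigma},\qquad\kappa_\sigma=\frac{4^\sigma\Gamma(d/2+\sigma)}{\pi^{d/2}\Gamma(-\sigma)}.\tag{2}$$
For $\sigma>0$ the number $-\kappa_\sigma$ has the sign of $\sin\pi\sigma$. The Riesz kernels $I_\sigma=(|\xi|^{-2\sigma})^\vee$ with $0<\sigma<d/2$ are positive, and $I_\sigma*I_\tau=I_{\sigma+\tau}$ if $\sigma+\tau<d/2$.

A function on $(0,\infty)$ is *completely monotone* if it is the Laplace transform of a nonnegative measure. A positive function with completely monotone derivative is a *Bernstein function*. Completely monotone functions are closed under products and under substitution of a Bernstein function, so reciprocals of Bernstein functions are completely monotone [14, Chapters 1 and 3]. In particular, the kernel
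$$L_\sigma:=\big((1+|\xi|^{2\sigma})^{-1}\big)^\vee$$
is a mixture of Gaussians, hence strictly positive, for $0<\sigma\le1$.

In the other direction, let $M$ be real and positive definite on $\mathbb Z^d$, or continuous, real and positive definite on $\mathbb R^d$, with $M(0)=1$. Bochner's theorem and the inequality $1-\cos2t\le4(1-\cos t)$ give
$$1-M(2\xi)\le4\,(1-M(\xi)).\tag{3}$$
Thus $1-M(\xi)\sim|\xi|^{2\sigma}$ as $\xi\to0$ forces $\sigma\le1$.

Finally, we need the solution of the Askey–Szegő problem. It combines work of several authors, among them Askey and Steinig [2] and Makai [12]. See [6, Theorems A and B] for the statement and its history.

**Theorem 1 (Positive Bessel integrals).** *Let $\nu>-1$ and $\mu<\nu+1$. Then $\int_0^Xt^{-\mu}J_\nu(t)\,dt\ge0$ for all $X>0$ if and only if $\mu\ge\mu(\nu)$. Here $\mu(\nu)=-\frac12$ for $\nu\ge\frac12$. For $\nu<\frac12$, the number $\mu(\nu)$ is the unique root in $(-\frac12,\nu+1)$ of*
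$$\int_0^{j_{\nu,2}}t^{-\mu}J_\nu(t)\,dt=0,$$
*where $j_{\nu,2}$ is the second positive zero of $J_\nu$.*

We put $p_d:=\frac d4+\frac12\mu(\frac d2-1)$, so that $0<p_d<d/2$. With the numerical values from [2], reproduced in [6],
$$p_1=0.15422\ldots,\qquad p_2=0.32274\ldots,\qquad p_d=\frac{d-1}4\quad(d\ge3).$$

### 2.2 The kernel of the solution operator

Up to a dilation, the multiplier (1) depends on one combination of the weights. Define
$$\eta=\frac{\alpha^{q/p}}\beta,\qquad T=2\pi\alpha^{1/(2p)},\qquad M_\eta(\xi)=\frac1{1+|\xi|^{2p}+\eta|\xi|^{2q}},\qquad H_\eta=\check M_\eta .$$
Then $m(k)=M_\eta(2\pi k/T)$ and $H_0=L_p$. Lemma 1, applied to $M_\eta-e^{-|\xi|^2}$, shows that $H_\eta\in L^1$ for $\eta\ge0$. In particular $L_\sigma\in L^1$ for every $\sigma>0$.

**Lemma 2 (Far field).** *For all $\eta>0$ and $y\neq0$,*
$$|H_0(y)|\le C|y|^{-d-2p},\qquad|H_\eta(y)-H_0(y)|\le C\eta|y|^{-d-2q}.$$
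*As $|y|\to\infty$ we have, uniformly for bounded $\eta>0$,*
$$|y|^{d+2p}H_0(y)\to-\kappa_p,\qquad\eta^{-1}|y|^{d+2q}(H_\eta-H_0)(y)\to-\kappa_q .$$

*Proof.* Let $R=|y|$. Subtracting a constant from a symbol does not change its kernel away from zero. Hence the two quantities in the last display are the values at $e$ of the inverse transforms of
$$-|\xi|^{2p}M_0(\xi/R)\qquad\text{and}\qquad-|\xi|^{2q}M_0(\xi/R)M_\eta(\xi/R).$$
These are symbols of orders $2p$ and $2q$, uniformly in $R$ and $\eta$. Along any sequence with $R\to\infty$ and $\eta$ bounded they converge to $-|\xi|^{2p}$ and $-|\xi|^{2q}$. Apply Lemma 1 and (2). ∎

The operator $\mathcal S$ is the convolution with a periodized dilate of $H_\eta$, which has integral one. The maximum principle is therefore equivalent to
$$\sum_{n\in\mathbb Z^d}H_\eta(y+Tn)\ge0\quad\text{for all }y\in[-T/2,T/2]^d\setminus\{0\}.\tag{4}$$
The sum is continuous by Lemma 2. Condition (4) implies that $m$ is positive definite on $\mathbb Z^d$.

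A second scaling resolves the kernel near the origin. With $\psi(\xi)=|\xi|^{2p}+|\xi|^{2q}$ and $\lambda=\eta^{p/r}$ we have
$$G_\lambda(x):=\big((\lambda+\psi)^{-1}\big)^\vee(x)=\lambda^{\frac d{2p}-1}H_\eta(\lambda^{\frac1{2p}}x).\tag{5}$$
Let $\eta_*=\eta_*(d,p,r):=\sup\{\eta>0:H_\eta\ge0\}$, with $\sup\emptyset=0$.

**Lemma 3 (Monotonicity).** *If $0<\eta\le\eta_*$, then $H_\eta\ge0$ and the maximum principle holds.*

*Proof.* If $G_\lambda\ge0$, then $\|G_\lambda\|_{L^1}=1/\lambda$. For $0<\lambda'<\lambda$ the resolvent series
$$G_{\lambda'}=\sum_{n\ge0}(\lambda-\lambda')^nG_\lambda^{*(n+1)}$$
thus converges in $L^1$ and is nonnegative. A finite endpoint $\eta_*$ is included by Lemma 1. ∎

To treat all length scales together, let $a=(a_0,a_1,a_2)\in[0,\infty)^3\setminus\{0\}$ and
$$f_a(\xi)=(a_0+a_1|\xi|^{2p}+a_2|\xi|^{2q})^{-1}.$$
Put $\Phi(a)=\check f_a(e)$ if $f_a$ is locally integrable, and $\Phi(a)=+\infty$ otherwise. The function $\Phi$ is homogeneous of degree $-1$. We denote the triangle $\{a_i\ge0,\ a_0+a_1+a_2=1\}$ by $\Sigma$.

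**Lemma 4 (Continuity).** *The function $\Phi$ is jointly continuous in $(a,p,r)$, with values in $(-\infty,+\infty]$. For fixed $p,r$,*
$$\Phi(a)\ge c\int_{|\xi|\le1/2}f_a\,d\xi-C\qquad(a\in\Sigma).\tag{6}$$

*Proof.* Let $0\le\chi\le1$ be a smooth radial function supported in the unit ball, with $\chi=1$ for $|\xi|\le\frac12$. The function $(1-\chi)f_a$ is a symbol of order zero, locally uniformly in the parameters. Its contribution is finite and continuous by Lemma 1.

The remaining contribution is $(2\pi)^{-d}\int\chi f_a\cos(e\cdot\xi)\,d\xi$, and the cosine exceeds $\frac12$ on the support of $\chi$. This gives (6). At parameters where the integral is infinite, continuity follows from Fatou's lemma. At the other parameters, some term of $1/f_a$ has a positive coefficient and degree less than $d$. That term provides an integrable majorant for all nearby parameters. ∎

## 3 The critical order

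The limit of $G_\lambda$ as $\lambda\to0$ is
$$K_{p,r}(x):=|x|^{-d}\,\Phi(0,|x|^{-2p},|x|^{-2q}).$$
If $2p\ge d$, then $K_{p,r}\equiv+\infty$. Otherwise $K_{p,r}=(1/\psi)^\vee=I_p*L_r$.

**Definition 1 (Critical order).** We set $P_d(r):=\inf\{p>0:K_{p,r}\ge0\}$.

This is the analogue in a fixed dimension of the curve in [4, Section 3]. The first two steps of the next proof adapt the monotonicity arguments given there.

**Theorem 2 (Properties of the critical order).**

1. *$K_{p,r}>0$ everywhere if and only if $p>P_d(r)$, and $K_{p,r}\ge0$ if and only if $p\ge P_d(r)$.*
2. *$P_d$ is continuous, vanishes on $(0,1]$, and is strictly increasing on $[1,\infty)$.*
3. *$P_d(r)\to p_d$ as $r\to\infty$.*

*Proof.* 1. Both $\Phi(0,1,0)$ and $\Phi(0,0,1)$ are positive, possibly infinite. Hence $K_{p,r}(x)>0$ for large $|x|$. Moreover, $K_{p,r}>0$ everywhere exactly when $\Phi>0$ on the compact edge $\Sigma\cap\{a_0=0\}$. By Lemma 4, the set of $(p,r)$ with $K_{p,r}>0$ is therefore open, and the set with $K_{p,r}\ge0$ is closed in $(0,\infty)^2$. In particular $P_d(r)<d/2$.

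Let $K_{p,r}\ge0$ and $p<p'<d/2$. Choose a closed ball $B$, away from zero, on which $K_{p,r}>0$. Almost everywhere,
$$K_{p',r}=I_{p'-p}*K_{p,r}\ge I_{p'-p}*(1_BK_{p,r}).$$
The right side is continuous and positive, so $K_{p',r}>0$ everywhere. Together with openness and closedness, this proves the first assertion.

2. By the first step, $\{P_d<p\}$ is open and $\{P_d\le p\}$ is closed for every $p>0$. Thus $P_d$ is continuous. For $r\le1$ we have $L_r>0$ and hence $P_d(r)=0$. Conversely, if $P_d(r)=0$, then letting $p\to0$ in the sense of distributions gives $L_r\ge0$, and (3) gives $r\le1$.

Now let $r>1$ and $p=P_d(r)\in(0,d/2)$, so that $K_{p,r}\ge0$. For $0<\theta<1$ we use the classical Stieltjes representation
$$\frac1{1+w^\theta}=\int_0^\infty\frac{\omega_\theta(t)}{1+w/t}\,dt,\qquad\omega_\theta(t)=\frac{\sin\pi\theta}\pi\,\frac{t^{\theta-1}}{1+2t^\theta\cos\pi\theta+t^{2\theta}}>0.$$
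Insert $w=|\xi|^{2r}$ and multiply by $|\xi|^{-2p}$. Testing the inverse transforms with nonnegative functions and using Tonelli's theorem, we find, almost everywhere,
$$K_{p,\theta r}(x)=\int_0^\infty t^{\frac{d-2p}{2r}}K_{p,r}(t^{\frac1{2r}}x)\,\omega_\theta(t)\,dt .$$
The integrand is nonnegative. Near any given $x\neq0$, a compact interval of large $t$ contributes a continuous positive function. Hence $K_{p,\theta r}>0$, that is, $P_d(\theta r)<P_d(r)$.

3. Let $0<p<d/2$ and $F_p(X)=\int_0^Xt^{d/2-2p}J_{d/2-1}(t)\,dt$. In polar coordinates,
$$\big(|\xi|^{-2p}1_{\{|\xi|\le\rho\}}\big)^\vee(x)=(2\pi)^{-d/2}|x|^{2p-d}F_p(\rho|x|).\tag{7}$$
The function $(1+|\xi|^{2r})^{-1}$ is an average of indicator functions of centered balls. Thus $F_p\ge0$ implies $K_{p,r}\ge0$ for every $r$. The converse also holds, because $K_{p,r}$ converges as a distribution to (7) with $\rho=1$ when $r\to\infty$. Consequently $F_p\ge0$ if and only if $p\ge\sup_rP_d(r)$. By Theorem 1 with $\nu=d/2-1$ and $\mu=2p-d/2$, we also have $F_p\ge0$ if and only if $p\ge p_d$. ∎

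## 4 The maximum principle for the structural component

### 4.1 Admissible orders

We begin with a lower bound that is uniform down to the origin.

**Lemma 5 (Near field).** *Let $P_d(r)<p\le1$ and $R_0>0$. There are $c,\eta_0>0$ such that $H_\eta(y)\ge c$ for $0<|y|\le R_0$ and $0<\eta\le\eta_0$.*

*Proof.* With $R=|y|$ we have $H_\eta(y)=R^{-d}\Phi(1,R^{-2p},\eta R^{-2q})$. The argument of $\Phi$ satisfies the homogeneous relation $a_0^ra_2^p=\eta^pa_1^q$. After normalization it therefore lies in the compact set
$$Z_\eta=\{a\in\Sigma:\ a_0\le R_0^{2p}a_1,\ \ a_0^ra_2^p\le\eta^p\}.$$
These sets decrease to $Z_0$ as $\eta\to0$.

We claim that $\Phi>0$ on $Z_0$. If $a_0=0$, this follows from $p>P_d(r)$. If $a_0>0$, then $a_2=0$ and $a_1>0$, and it follows from $L_p>0$.

By Lemma 4, $\Phi$ is thus bounded below by a positive constant on $Z_{\eta_0}$ for some $\eta_0\in(0,1]$. On this set the constant $C$ in (6) can be absorbed into the left side, which gives $\Phi(a)\ge c\int_{|\xi|\le1/2}f_a$. Both sides of this inequality have the same homogeneity. We conclude that
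$$H_\eta(y)\ge c\int_{|\xi|\le1/(2R)}M_\eta\,d\xi\ge c\int_{|\xi|\le1/(2R_0)}M_1\,d\xi>0.\qquad∎$$

The next two lemmas give necessary conditions.

**Lemma 6 (Limits of weights).** *Suppose that the maximum principle holds for weights $\alpha_j,\beta_j\to\infty$. Then $p\le1$. If $q>1$, then $(\eta_j)$ is bounded and $\limsup\eta_j\le\eta_*$.*

*Proof.* Extend $m_j$ to $\mathbb R^d$ by formula (1). If $h_j\to0$, every locally uniform limit of $m_j(\cdot/h_j)$ is positive definite on $\mathbb R^d$. Indeed, any finite set of points can be approximated by points of $h_j\mathbb Z^d$.

Consider a subsequence with $\eta_j\to\bar\eta\in[0,\infty]$. If $\bar\eta=\infty$, take $h_j=\beta_j^{-1/(2q)}$. Then
$$m_j(\xi/h_j)=(1+\eta_j^{-p/q}|\xi|^{2p}+|\xi|^{2q})^{-1}\to(1+|\xi|^{2q})^{-1},$$
and (3) gives $q\le1$. If $\bar\eta<\infty$, take $h_j=\alpha_j^{-1/(2p)}$. The limit is $M_{\bar\eta}$. Now (3) gives $p\le1$, and Bochner's theorem gives $H_{\bar\eta}\ge0$, so that $\bar\eta\le\eta_*$. ∎

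For $q\le1$ the function $1+z^p+\eta z^q$ is a Bernstein function, and so $\eta_*=\infty$. For $q>1$, Lemma 6 rules out the weights $\alpha_j=\beta_j=j$ for large $j$, and so $\eta_*<\infty$. Thus the maximum principle holds for *all* weights if and only if $q\le1$.

At the critical order, $K_{p,r}$ is nonnegative but has a zero. To exclude this case we must show that the periodic copies in (4) cannot compensate for the first correction in $\lambda$.

**Lemma 7 (Strict positivity).** *If the maximum principle holds along a sequence with $\alpha_j\to\infty$ and $\eta_j\to0$, then $p>P_d(r)$.*

*Proof.* We may assume $2p<d$. Write $K=K_{p,r}$ and $\lambda_j=\eta_j^{p/r}$, and fix $x\ne0$. Apply (4) at $y_j=\lambda_j^{1/(2p)}x$. By Lemma 2 the terms with $n\neq0$ sum to $O(T_j^{-d-2p})=o(1)$. Hence (5) gives
$$G_{\lambda_j}(x)\ge-o\big(\lambda_j^{\frac d{2p}-1}\big).\tag{8}$$
In the limit we obtain $K(x)\ge0$. As $x$ was arbitrary, $K\ge0$.

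Next we use the identity
$$K=G_\lambda+\lambda D_\lambda,\qquad D_\lambda=\Big(\frac1{\psi(\lambda+\psi)}\Big)^\vee.$$
We claim that for small $\lambda$, with a constant depending on $x$,
$$D_\lambda(x)\ge c\,\lambda^{\frac d{2p}-2}.\tag{9}$$

Suppose that $4p\ge d$. Splitting with the cutoff $\chi(|x|\xi)$ as in Lemma 4, we get
$$D_\lambda(x)\ge c\int_{|\xi|\le1/(2|x|)}\frac{d\xi}{\psi(\lambda+\psi)}-C,$$
with $C$ independent of $\lambda$. The integral tends to infinity as $\lambda\to0$, so it absorbs $C$. The ball $|\xi|\le\lambda^{1/(2p)}$ contributes at least $c\lambda^{d/(2p)-2}$ to the integral. This proves (9).

Suppose that $4p<d$. By Lemma 1, $D_\lambda(x)\to D_0(x)$. Almost everywhere,
$$D_0=I_{2p}*L_r*L_r=K*K\ge K*(1_BK)$$
for every closed ball $B$ away from zero. The right side is continuous. It is positive at $x$ if $B$ is far from the origin, because $K$ is positive at large distances. Thus $D_0(x)>0$, and (9) follows because its right side tends to zero.

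By (8) and (9), $K(x)\ge(c-o(1))\lambda_j^{d/(2p)-1}>0$ for large $j$. Theorem 2 completes the proof. ∎

**Theorem 3 (Classification of the orders).** *For $d\ge1$ and $p,r>0$ the following are equivalent.*

1. *The maximum principle holds for some sequence of weights $\alpha_j,\beta_j\to\infty$.*
2. *For every $\alpha>0$ it holds for all sufficiently large $\beta$.*
3. *$P_d(r)<p\le1$.*

*For a given $p$, these conditions hold for every $r>0$ if and only if $p_d\le p\le1$. Such a $p$ exists if and only if $d\le5$.*

*Proof.* Assume 3 and fix $\alpha$, hence $T$. Then $\eta\to0$ as $\beta\to\infty$. By Lemma 5 with $R_0=\sqrt d\,T/2$, the term $n=0$ in (4) is at least $c$ for large $\beta$. By Lemma 2 and $H_0>0$, the other terms sum to at least $-C\eta$. This proves 2, which implies 1.

Assume 1. Lemma 6 gives $p\le1$. If $\eta_*>0$, Lemma 3 provides a sequence as in Lemma 7. If $\eta_*=0$, then $q>1$, and the given sequence has $\eta_j\to0$ by Lemma 6. In both cases Lemma 7 gives $p>P_d(r)$.

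The last assertions follow because $P_d(r)$ increases to $p_d$ without attaining it, and $p_d\le1$ exactly when $d\le5$. ∎

### 4.2 Admissible weights

We now determine how large $\beta$ has to be.

**Theorem 4 (Classification of large weights).** *Let $P_d(r)<p\le1<q$.*

1. *Suppose that $p<1$, or that $p=1$ and $\sin\pi q\ge0$. Then $0<\eta_*<\infty$, and the maximum principle holds whenever*
$$\beta\ge\alpha^{q/p}/\eta_* .$$
*For each $\delta\in(0,1)$ it fails if $\beta\le(1-\delta)\alpha^{q/p}/\eta_*$ and $\alpha,\beta$ are sufficiently large.*
2. *Suppose that $p=1$ and $\sin\pi q<0$. Then $\eta_*=0$. For each $\delta\in(0,1)$ and sufficiently large $\alpha,\beta$, the maximum principle holds if $\log\beta\ge(1+\delta)\pi\sqrt{d\alpha}$ and fails if $\log\beta\le(1-\delta)\pi\sqrt{d\alpha}$.*

*Proof.* For $t\in\mathbb C\setminus(-\infty,0]$ we use the kernel
$$Y_t(y)=\big((t+|\xi|^2)^{-1}\big)^\vee(y)=(2\pi)^{-d/2}(\sqrt t/|y|)^{d/2-1}\,\mathsf K_{d/2-1}(\sqrt t\,|y|).$$
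The Macdonald function satisfies $\mathsf K_\nu(w)\sim\sqrt{\pi/(2w)}\,e^{-w}$ as $|w|\to\infty$, uniformly in the right half-plane. For $p=1$ we have $H_0=Y_1$. This kernel is positive and radially decreasing, and $\log H_0(y)\sim-|y|$ at infinity.

1. By Lemmas 3 and 6, it remains to prove $\eta_*>0$. By Lemma 5, it suffices to find $R_0$ such that $H_\eta(y)>0$ for $|y|\ge R_0$ and all small $\eta$.

If $p<1$, Lemma 2 gives $H_\eta(y)\ge c|y|^{-d-2p}-C|y|^{-d-2q}>0$ for large $|y|$ and $\eta\le1$. If $p=1$ and $\sin\pi q>0$, it gives $H_\eta(y)>H_0(y)>0$ for large $|y|$ and $\eta\le1$.

In the remaining case, $p=1$ and $q\ge2$ is an integer. For small $\eta$, the polynomial $Q(z)=1+z+\eta z^q$ has simple roots $-t_0,\dots,-t_r$. As $\eta\to0$, the root $-t_0$ is real, with $t_0\to1$ and $Q'(-t_0)\to1$. For $l\ge1$, the numbers $-\eta^{1/r}t_l$ converge to the $r$-th roots of $-1$, and $Q'(-t_l)\to-r$. No root of $-1$ is positive, so $\operatorname{Re}\sqrt{t_l}\ge c\eta^{-1/(2r)}$ for $l\ge1$. Partial fractions give, for $|y|\ge1$,
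$$H_\eta(y)=\sum_{l=0}^r\frac{Y_{t_l}(y)}{Q'(-t_l)}\ge c\,e^{-2|y|}-C\eta^{-\frac{d-3}{4r}}\exp\big(-c\,\eta^{-\frac1{2r}}|y|\big).$$
For small $\eta$ this is positive for all $|y|\ge1$.

2. Now $-\kappa_q<0$. By Lemma 2, for bounded $\eta$ and large $|y|$,
$$H_\eta(y)\le H_0(y)-c\,\eta|y|^{-d-2q}.\tag{10}$$
Since $H_0$ decays exponentially, no $H_\eta$ with $\eta>0$ is nonnegative. Thus $\eta_*=0$.

Put $\rho=\sqrt d\,T/2=\pi\sqrt{d\alpha}$, the largest value of $|y|$ in (4), and recall that $\eta=\alpha^q/\beta$. For small $\eta$ and large $\alpha$, Lemma 5 with $R_0=1$ and Lemma 2 bound the sum in (4) from below by
$$\min\{c,H_0(\rho e)\}-C\eta .$$
If $\log\beta\ge(1+\delta)\rho$, this is positive for large $\alpha$.

Conversely, let the maximum principle hold along $\alpha_j,\beta_j\to\infty$. Then $\eta_j\to0$ by Lemma 6. Evaluate (4) at a corner $y$ of the cube. All points $y+T_jn$ have norm at least $\rho_j$, so (10) gives
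$$c\,\eta_j\rho_j^{-d-2q}\le\sum_nH_0(y+T_jn)\le e^{-(1-o(1))\rho_j}.$$
Hence $\log\beta_j\ge(1-o(1))\rho_j$, which proves the last assertion. ∎

These results also settle the question on the whole space.

**Corollary 1 (Positive fundamental solutions).** *Let $0<p<q$. The integrable fundamental solution of $(-\Delta)^q+\tau(-\Delta)^p+1$ on $\mathbb R^d$ is nonnegative for some $\tau>0$, and then for all larger $\tau$, if and only if $p>P_d(q-p)$ and either $p<1$, or $p=1$ and $\sin\pi q\ge0$.*

*In particular, $(-\Delta)^N-\tau\Delta+1$ has this property for every integer $N\ge2$ if and only if $d\le5$.*

*Proof.* The fundamental solution is a positive multiple of a dilate of $H_\eta$ with $\eta=\tau^{-q/p}$. The question is therefore whether $\eta_*>0$. This is answered by Lemma 3, the remark after Lemma 6, and Theorems 3 and 4. For the last assertion, note that $P_d(N-1)<1$ for all $N$ exactly when $p_d\le1$. ∎

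## 5 An explicit criterion and the learned parameters

The experiments in [3] use $p\le\frac12$ and $r\le1$. In this range either $q\le1$, and the maximum principle always holds, or $p<r$. For the second case we give a condition that can be imposed as a constraint during learning.

### 5.1 A sufficient condition in all dimensions

**Theorem 5 (Explicit criterion).** *Let $0<p\le r\le1$ and*
$$\beta\ge\alpha\,(4\alpha)^{r/p}.\tag{11}$$
*Then there is a probability measure $\omega$ on $(0,\infty)$ such that*
$$\frac1{1+z^p/\alpha+z^q/\beta}=\int_0^\infty e^{-tz}\,d\omega(t)\qquad(z\ge0).$$
*Hence $\mathcal S=\int e^{t\Delta}\,d\omega(t)$, and the maximum principle holds in every dimension. For $p=r=1$ and any $d$, the constant $4$ cannot be replaced by a smaller one.*

*Proof.* Put $\theta=p/r\in(0,1]$ and $\lambda=\alpha(\alpha/\beta)^\theta$. Condition (11) says that $\lambda\le\frac14$. In terms of the Bernstein function $w=(\alpha/\beta)z^r$, the function in the theorem equals $\lambda/(\lambda+w^\theta(1+w))$. It suffices to show that this is completely monotone in $w$.

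For $\theta=1$ the denominator has two negative roots, counted with multiplicity, and the claim follows. Let $\theta<1$ and $b=(2-\theta)/(1+\theta)$. We factor
$$\lambda+w^\theta(1+w)=(w+b)\,\phi(w),\qquad\phi(w)=w^\theta+\frac\lambda{w+b}+(1-b)\frac{w^\theta}{w+b}.$$
The first identity shows that $\phi>0$. We prove that $\phi$ is a Bernstein function, which implies the claim.

The function $w^\theta/(w+b)$ is the Laplace transform of
$$\frac1{\Gamma(1-\theta)}\frac d{dt}\int_0^te^{-b(t-s)}s^{-\theta}\,ds=-\frac{\theta e^{-bt}}{\Gamma(1-\theta)}\sum_{n\ge0}\frac{b^nt^{n-\theta}}{n!\,(n-\theta)}.$$
Also, $\theta w^{\theta-1}$ is the Laplace transform of $\theta t^{-\theta}/\Gamma(1-\theta)$. Therefore
$$\phi'(w)=\int_0^\infty e^{-(w+b)t}\,t\,\big(E(t)-\lambda\big)\,dt,$$
where
$$E(t)=\frac\theta{\Gamma(1-\theta)}\Big[t^{-1-\theta}e^{bt}+(1-b)\sum_{n\ge0}\frac{b^nt^{n-\theta}}{n!\,(n-\theta)}\Big].$$
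It remains to show that $E\ge\frac14$. Differentiation gives
$$E'(t)=\frac\theta{\Gamma(1-\theta)}\,e^{bt}\,t^{-2-\theta}\,(t-1-\theta),$$
so $E$ is minimal at $t=1+\theta$. There $bt=2-\theta$, and expanding the exponential yields
$$E(1+\theta)=\frac{\theta(1-\theta)}{\Gamma(2-\theta)(1+\theta)^\theta}\Big[\frac1{1+\theta}+\sum_{n\ge0}\frac{(2-\theta)^n(n-1+\theta)}{(n+1)!\,(n-\theta)}\Big].$$
All terms of the series are positive. We keep those with $n=0,1$, and use $\Gamma(2-\theta)\le1$ and $(1+\theta)^\theta\le1+\theta^2$. This gives
$$
\begin{aligned}
(1+\theta^2)\,E(1+\theta)&\ge\frac{\theta(1-\theta)}{1+\theta}+(1-\theta)^2+\frac{\theta^2(2-\theta)}2\\
&\ge\frac\theta2+(1-\theta)^2\\
&\ge\frac\theta2+\frac{(1-\theta)^2}4=\frac{1+\theta^2}4 ,
\end{aligned}
$$
as required.

Finally, let $p=r=1$ and $\eta>\frac14$. The restriction of $M_\eta$ to a line is $(1+\xi^2+\eta\xi^4)^{-1}$, whose four poles lie off both axes. Its inverse transform is a damped oscillation and changes sign, so $M_\eta$ is not positive definite. Hence $\eta_*=\frac14$, and the optimality of the constant follows from Theorem 4. ∎

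By the spectral theorem, the representation in Theorem 5 remains valid when $-\Delta$ is replaced by any nonnegative self-adjoint operator $A$. Condition (11) therefore gives the maximum principle whenever $e^{-tA}$ preserves nonnegativity and constants. This includes the Neumann Laplacian and all finite graph Laplacians with nonnegative weights, such as the five-point stencil.

### 5.2 The learned parameters

For the image "kentaur", [3, Section 7.1] reports the optimal values
$$p=0.172,\qquad r=0.926,\qquad\alpha=9999.7,\qquad\beta=10410 .$$
Here $q=1.098>1$. Inserting these values in (1), we obtain
$$1-m\big((4,0)\big)<2.18\cdot10^{-3},\qquad1-m\big((8,0)\big)>9.35\cdot10^{-3}.$$
This violates (3). Hence there are images with values in $[0,1]$ whose structural component leaves $[0,1]$. The learned orders are admissible by Theorem 3, and by Theorem 5 a change of the weights alone restores the maximum principle.

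## 6 Conclusion and outlook

The structural component of the fractional decomposition can obey the maximum principle although it solves an equation of arbitrarily high order. For large weights this is possible exactly when $P_d(r)<p\le1$, and the orders $p$ that work for every texture norm are determined by the Askey–Szegő problem.

We have not found closed formulas for $P_d(r)$ with $1<r<\infty$, or for $\eta_*$ in general. Our results concern the continuous model and, under the hypotheses of Theorem 5, graph discretizations. They do not cover truncation in frequency, which raises separate positivity questions; see [10]. It would also be of interest to know how much reconstruction quality is lost when (11) is added to a bilevel scheme such as those in [3, 7].
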